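\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\MST}{\mathrm{MST}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Information-Theoretic Generalization Bounds\\ for Arbitrary Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
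This paper determines, up to absolute constants, the largest expected generalization error compatible with a given sample size, a given budget (of at least one nat) for the mutual information between the sample and the output, and a given tail bound on the increments of the loss. The hypothesis space may be any bounded Polish metric space, and the tail may be any integrable one. The answer is expressed through the expected length of the minimum spanning tree of independent outputs of the algorithm. The lower bound is attained by ordinary learning problems with i.i.d.\ data. As consequences, we obtain optimal Bernstein-type and sub-Weibull rates, the threshold beyond which mutual information no longer controls generalization, sharp uniform deviation bounds at every confidence level, and a necessary and sufficient condition for sample boundedness under an increment condition of this kind.
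\end{abstract}

\section{Introduction}

The expected generalization error of a learning algorithm can be controlled in two ways. One can use the geometry of the hypothesis class, as in chaining. One can also use the amount of information that the output carries about the sample, as proposed in \cite{RZ,XR}. The two approaches have been combined in \cite{AB,AAV,ZTL}. Chu and Raginsky \cite{CR} showed that many such combinations follow from one scheme, decorrelation together with chaining in the space of measures, which also yields the Fernique--Talagrand bound. Their results are upper bounds under subgaussian or $\psi_p$ increments, and they name Bernstein-type increments as a case left open. Behind this line of work is a more basic question: given the geometry, the tails of the loss, the sample size, and the information budget, what is the best possible bound?

Parts of the answer are known. Upper bounds are available under moment conditions without geometry \cite{JHW}, for sub-Weibull increments \cite{ZLTS}, and for mixed tails \cite{HS}. For a fixed Gaussian process, Liu \cite{Liu1,Liu2} obtained two-sided rate-distortion estimates with a prescribed law of the index and a mutual information constraint. Information-theoretic methods also give two-sided estimates for canonical processes with log-concave tails \cite{HWW}. For the worst process obeying an Orlicz increment condition, Talagrand \cite{Tal90} and Bednorz \cite{Bed06,Bed10} showed that majorizing measures are sufficient for boundedness, and necessary under additional assumptions on the Orlicz function or on the metric. These last results involve neither a sample size nor an information constraint.

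Our goal is to answer the question for all metrics, all integrable tails, and all sample sizes, with constants that depend on none of them. The lower bounds are for the worst loss obeying the increment condition, so they complement the results of \cite{Liu1,Liu2,HWW} on individual processes.

\subsection{The main idea, informally}

Let $\nu$ be the law of the output of an algorithm. Draw about $1/p$ independent outputs, join them by a minimum spanning tree, and let $\tau_\nu(p)$ be the expected length of this tree per point. For a nonnegative random variable $\xi$, put
\[
\Gamma_\xi(\nu) := \int_0^\infty \tau_\nu\big(\Pr[\xi>u]\big)\dif u .
\]
Suppose that the increment of the centered loss between $v$ and $w$ is dominated by $d(v,w)\xi$. Let $\zeta$ be the absolute value of the average of $n$ independent copies of $\xi$ with random signs. Our main result, Theorem~\ref{thm:main}, says that for every $R\ge1$
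\[
\sup\big\{\E[\gen(W,S)] : I(W;S)\le R\big\}\;\asymp\;\sup\big\{\Gamma_\zeta(\nu): H(\nu)\le R\big\}.
\]
The supremum on the left is over all such learning problems and all algorithms. Thus the geometry enters only through spanning trees, while the tail and the sample size enter only through the law of one real random variable. The proof has three parts.

\begin{itemize}
\item \textbf{Chains with shared links.} The cost of a link in a chain is a concave function of the probability that the link is used. Choosing chains is therefore a network design problem with economies of scale. We solve it with the layered construction of Goel and Post \cite{GP}, using random samples as layers in the spirit of \cite{GKPR}.

\item \textbf{An extremal process.} The moats that certify the length of a spanning tree \cite{GW,JV} give, for each $p$, a random Lipschitz function whose increments are smaller by a factor $p$ on average. Superposing these functions gives a process that attains $\Gamma_\xi(\nu)$. This step and the previous one are close relatives of Talwar's integrality gap theorem \cite{Talwar}.

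\item \textbf{Independent samples.} The extremal process for $\zeta$ need not be an average of $n$ independent terms, and this is the main difficulty. An average can be large because of one term or because of many. We realize the first mechanism by hiding an extremal process in a single observation. We realize the second on a random tree of separated sets, which resembles the trees of \cite{Tal87} but preserves $\nu$ on average. The Hoffmann-J{\o}rgensen inequality then shows that the two mechanisms account for all of $\Gamma_\zeta(\nu)$, with no regularity assumption on the tail.
\end{itemize}

Spanning trees also occur in the upper bounds of Andreeva et al.\ \cite{And}. There the tree joins the iterates of one training run, whereas here it joins the outputs of independent runs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic definitions.} Throughout, $(\cW,d)$ is a complete separable metric space with finite diameter $\Delta$ and a base point $o$. The closed ball of radius $r$ around $w$ is $B(w,r)$. The finitely supported probability measures on $T\subseteq\cW$ form the set $\cP_0(T)$, and $\cP_0:=\cP_0(\cW)$. Entropy $H$ and mutual information $I$ are measured in nats. Unless stated otherwise, $\lesssim$ and $\asymp$ hide absolute constants. Elementary facts and the results we quote are collected in Appendix~\ref{app:facts}. All proofs are in Appendix~\ref{app:proofs}.

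\paragraph{Dominated processes.} Let $\xi\ge0$ be an integrable random variable, and define
\[
p_\xi(u):=\Pr[\xi>u],\qquad h_\xi(m):=\int_0^\infty\min\{m,p_\xi(u)\}\dif u .
\]
Then $h_\xi(m)/m$ is the mean of $\xi$ over its upper tail of probability $m$. We write $Y\preceq\xi$ if $\E\varphi(|Y|)\le\E\varphi(\xi)$ for every nondecreasing convex $\varphi$ on $[0,\infty)$. This relation is preserved by convex combinations and by mixtures of the variables $Y$. A process $(X_w)_{w\in\cW}$ is \emph{$\xi$-dominated} if
\[
\frac{X_v-X_w}{d(v,w)}\preceq\xi\qquad\text{for all }v\ne w .
\]

\paragraph{Learning problems.} A \emph{problem} consists of a standard Borel space $\cZ$, a law $P_Z$, and a measurable loss $\ell:\cW\times\cZ\to[0,\infty)$ with $L(w):=\E[\ell(w,Z)]<\infty$. It is $\xi$-dominated if the process $\ell(w,Z)-L(w)$ is. The sample $S=(Z_1,\dots,Z_n)$ is i.i.d., an \emph{algorithm} is a Markov kernel $P_{W|S}$, and
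\[
\gen(w,S):=L(w)-\frac1n\sum_{i=1}^n\ell(w,Z_i).
\]
With independent copies $\xi_i$ of $\xi$ and independent Rademacher signs $\eps_i$, we set
\[
\zeta:=\Big|\frac1n\sum_{i=1}^n\eps_i\xi_i\Big| .
\]

\begin{proposition}\label{prop:dom}
\begin{enumerate}[(i)]
\item $Y\preceq\xi$ if and only if $\E[|Y|\one_A]\le h_\xi(\Pr[A])$ for every event $A$.
\item In a $\xi$-dominated problem, the process $\gen(\cdot,S)$ is centered and $2\zeta$-dominated.
\end{enumerate}
\end{proposition}

Part (i) takes the place of the decorrelation lemma of \cite{CR}. It also relates domination to the usual tail conditions. The bound $\Pr[|Y|>u]\le p_\xi(u)$ implies $Y\preceq\xi$, and $Y\preceq\xi$ implies $\Pr[|Y|>h_\xi(m)/m]\le m$. Hence, up to a rescaling that depends only on the exponent, $p_\xi(u)=e^{-u^\beta}$ gives the $\psi_\beta$ increment condition, and $p_\xi(u)=\min\{1,u^{-s}\}$ with $s>1$ gives the weak $L^s$ condition. The choice $\xi\equiv1$ gives Lipschitz centered losses.

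\section{The spanning-tree functional}\label{sec:tree}

Let $\nu$ be a Borel probability measure on $\cW$, and let $W_0,W_1,\dots$ be i.i.d.\ with law $\nu$. Write $\MST$ for the length of a minimum spanning tree. For $t\ge1$ and $0<p\le1$, define
\[
\sT_\nu(t):=\E\big[\MST(W_0,\dots,W_{\lceil t\rceil})\big],\qquad
\tau_\nu(p):=p\,\sT_\nu(1/p),\qquad
\Gamma_\xi(\nu):=\int_0^\infty\tau_\nu(p_\xi(u))\dif u,
\]
with $\tau_\nu(0):=0$. The next two theorems identify $\Gamma_\xi(\nu)$ as the largest bias that an index with law $\nu$ can produce.

\begin{theorem}\label{thm:upper}
Let $X$ be $\xi$-dominated, and let $W$ be a random index with law $\nu\in\cP_0$, arbitrarily dependent on $X$. Let $\bar W\sim\nu$ be independent of $(X,W)$. Then
\[
\E|X_W-X_{\bar W}|\le250\,\Gamma_\xi(\nu).
\]
If $X$ has continuous paths, this holds for every Borel $\nu$ with $500$ in place of $250$.
\end{theorem}

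For centered $X$, the same bounds hold for $\E[X_W]$, because $\E[X_{\bar W}]=0$.

\begin{theorem}\label{thm:lower}
Let $W$ have law $\nu\in\cP_0$. There is a function $g$, Lipschitz in its second argument and with $g(\cdot,o)=0$, such that $X_v:=g(W,v)$ is centered and $\xi$-dominated, and
\[
\E[X_W]\ge\tfrac1{32}\Gamma_\xi(\nu).
\]
\end{theorem}

\section{Estimates for the expected generalization error}\label{sec:gen}

Any algorithm can be written as $W=A(S,U)$ with a seed $U$ independent of $S$. Choosing such a representation amounts to coupling all the posteriors $P_{W|S=s}$ at once. Applying Theorem~\ref{thm:upper} and Proposition~\ref{prop:dom}(ii) conditionally on $U$ gives an algorithm-dependent bound.

\begin{corollary}\label{cor:alg}
Consider a $\xi$-dominated problem. Assume that $A$ has finite range or that $\gen(\cdot,S)$ has continuous paths. Let $S_0,S_1,\dots$ be independent copies of $S$, independent of $U$. Then
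\[
\E[\gen(W,S)]\le1000\int_{\{p_\zeta>0\}}p_\zeta(u)\,
\E\Big[\MST\big(A(S_0,U),\dots,A(S_{\lceil1/p_\zeta(u)\rceil},U)\big)\Big]\dif u .
\]
\end{corollary}

No prior, partition, or chain has to be chosen. The bound vanishes when $A$ ignores the data, as does the coupling bound of \cite[Theorem~3]{CR}. It can be finite when $I(W;S)=\infty$.

We now turn to the converse for i.i.d.\ data. A \emph{$\nu$-ensemble} is a finite family of $\xi$-dominated problems, each with an algorithm, together with probability weights $\alpha_j$ such that the output laws $\nu_j$ satisfy $\sum_j\alpha_j\nu_j=\nu$. Its \emph{value} is the $\alpha$-average of the expected generalization errors. Let $\sV_n(\nu)$ be the supremum of the values of all $\nu$-ensembles with sample size $n$.

\begin{theorem}\label{thm:iid}
For every integrable $\xi\ge0$, every $n\ge1$, and every $\nu\in\cP_0$,
\[
\sV_n(\nu)\asymp\Gamma_\zeta(\nu).
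\]
\end{theorem}

The averaging over problems disappears from the results of the next sections. When the output law is prescribed exactly, it cannot be avoided.

\begin{proposition}\label{prop:expander}
Let $\cW$ be a $3$-regular expander on $M$ vertices with the graph metric. Let $\nu$ be uniform, $\xi\equiv1$, and $n\ge\log^3M$. Then every single problem and algorithm with output law $\nu$ satisfy $\E[\gen(W,S)]\lesssim\Gamma_\zeta(\nu)/\log M$, with a constant that depends only on the spectral gap.
\end{proposition}

\section{The optimal mutual information bound}\label{sec:MI}

Let $\sG_n(R)$ be the supremum of $\E[\gen(W,S)]$ over all $\xi$-dominated problems on $\cW$ and all algorithms with $I(W;S)\le R$ for which the expectation exists. This is the smallest valid generalization bound that depends only on $(\cW,d)$, $\xi$, $n$, and $R$.

\begin{theorem}\label{thm:main}
For every $(\cW,d)$, every integrable $\xi\ge0$, every $n\ge1$, and every $1\le R<\infty$,
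\[
\sG_n(R)\asymp\sup\big\{\Gamma_\zeta(\nu):\nu\in\cP_0,\ H(\nu)\le R\big\}.
\]
In particular, if one side is infinite then so is the other.
\end{theorem}

To illustrate how the formula is evaluated, put $\Gamma^{(b)}(\nu):=\int_0^\infty\tau_\nu(e^{-u^b})\dif u$.

\begin{corollary}\label{cor:weibull}
Let $p_\xi(u)=e^{-u^\beta}$ with $0<\beta\le1$. With constants that depend only on $\beta$,
\begin{equation}\label{eq:bernstein}
\Gamma_\zeta(\nu)\asymp\frac{\Gamma^{(2)}(\nu)}{\sqrt n}+\frac{\Gamma^{(\beta)}(\nu)}{n}.
\end{equation}
Suppose also that the metric entropy of $\cW$ at scale $\epsilon$ is of order $\epsilon^{-\alpha}$ as $\epsilon\to0$, where $\alpha>0$ and $\alpha\notin\{\beta,2\}$. If $1/\beta>1+1/\alpha$, then $\sG_n(R)=\infty$ for all $n$ and all $R\ge1$. Otherwise, with constants independent of $n$ and $R\ge1$,
\[
\sG_n(R)\asymp\frac{R^{(1/2-1/\alpha)_+}}{\sqrt n}+\frac{R^{(1/\beta-1/\alpha)_+}}{n}.
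\]
\end{corollary}

The case $\beta=1$ gives a Bernstein-type bound of the kind sought in \cite{CR}, for a single metric, together with its converse. For $\beta<1$, the variable $\xi$ has no exponential moment. Mutual information nevertheless controls generalization exactly when $1/\beta\le1+1/\alpha$. This range includes classes for which the worst-case expected uniform deviation is infinite.

\section{Tail estimates}\label{sec:tails}

For $0<\delta\le1$, let $\xi^{[\delta]}$ denote a random variable with tail $\min\{1,p_\xi/\delta\}$. For $Y\ge0$, let $\mathrm{ES}_\delta(Y):=h_Y(\delta)/\delta$ be its expected shortfall. Then $\mathrm{ES}_1(Y)=\E[Y]$, and $Y\le\mathrm{ES}_\delta(Y)$ with probability at least $1-\delta$.

\begin{theorem}\label{thm:tail}
For every countable $T\subseteq\cW$, every $n\ge1$, and every $0<\delta\le1$,
\[
\sup\;\mathrm{ES}_\delta\Big(\sup_{v,w\in T}\big(\gen(v,S)-\gen(w,S)\big)\Big)\asymp\sup_{\nu\in\cP_0(T)}\Gamma_{\zeta^{[\delta]}}(\nu),
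\]
where the outer supremum on the left is over all $\xi$-dominated problems.
\end{theorem}

\section{The Fernique--Talagrand bound and its converse}\label{sec:FT}

The same functional decides sample boundedness.

\begin{theorem}\label{thm:bounded}
Let $T\subseteq\cW$ be countable. Every centered $\xi$-dominated process on $T$ is almost surely bounded if and only if $\sup_{\nu\in\cP_0(T)}\Gamma_\xi(\nu)<\infty$.
\end{theorem}

To compare this with majorizing measures, let $Q_\xi(m)$ be the upper $m$-quantile of $\xi$, that is, the length of $\{u\ge0:p_\xi(u)\ge m\}$. Let $\bar Q_\xi(m):=h_\xi(m)/m$, and define
\[
\mathrm{FT}(\nu,Q):=\int_\cW\int_0^\Delta Q\big(\nu(B(w,r))\big)\dif r\,\nu(\mathrm{d}w).
\]

\begin{proposition}\label{prop:FT}
For every $\nu\in\cP_0$,
\[
\tfrac1{16}\big(\mathrm{FT}(\nu,Q_\xi)-2\Delta\E[\xi]\big)\le\Gamma_\xi(\nu)\le2\,\mathrm{FT}(\nu,\bar Q_\xi).
\]
\end{proposition}

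For $\psi_\beta$ and weak $L^s$ tails, $\bar Q_\xi$ is at most a constant multiple of $Q_\xi+\E[\xi]$. Thus Theorem~\ref{thm:upper} recovers \cite[Theorem~8]{CR}, and Theorem~\ref{thm:lower} shows that this bound is sharp for every law of the index, up to the diameter term. Moreover, under weak $L^s$ increments, finiteness of $\sup_\nu\mathrm{FT}(\nu,m\mapsto m^{-1/s})$ is necessary and sufficient for boundedness on every $T$. Under moment conditions, such a converse needs assumptions on the metric \cite{Tal90,Bed10}.

For general tails, neither side of Proposition~\ref{prop:FT} has the right order. For uniform laws on fine grids in $[0,1]$ we have $\Gamma_\xi\le\E[\xi]$, while the upper estimate stays bounded only if $\E[\xi\log_+\xi]<\infty$. For the uniform law on $M$ points at mutual distance one and $\xi\sim\mathrm{Bernoulli}(q)$ with $q<1/M$, we have $\Gamma_\xi\asymp qM$, while $\mathrm{FT}(\nu,Q_\xi)=0$.

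\section{Conclusion and future work}

One functional, built from spanning trees of independent outputs, gives the optimal generalization bound under a tail condition on the increments of the loss, with or without an information constraint. Several questions remain. We have treated one metric, so conditions that use separate metrics for the variance and for the envelope are not characterized. A moment condition lets the law of the normalized increment vary from pair to pair, and for it our upper and lower bounds need not match. Budgets $R\ll1$ are not covered. Finally, Proposition~\ref{prop:expander} shows that concentration of the output law can improve on chaining in a single i.i.d.\ problem, and it would be interesting to find the exact functional in that setting.

\appendix
\numberwithin{equation}{section}

\section{Elementary facts and quoted results}\label{app:facts}

Fix $\nu\in\cP_0$ and drop it from the notation. Define
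\begin{gather*}
s(r):=\Pr[d(W_0,W_1)>r],\qquad \sigma:=\sT(1)=\int_0^\infty s(r)\dif r,\\
\sm(N):=\E\big[d(W_0,\{W_1,\dots,W_N\})\big],\qquad
\sr(\theta):=\int_0^\infty\Pr\big[\nu(B(W_0,r))\le\theta\big]\dif r .
\end{gather*}

\begin{lemma}\label{lem:facts}
Let $p,q\in(0,1]$ and $\theta\in(0,1)$.
\begin{enumerate}[(i)]
\item For $1\le t\le t'$, we have $\sT(t)\le2\sT(t')$ and $\sT(t')\le4(t'/t)\sT(t)$. Hence $\tau(q)\le4\max\{1,q/p\}\tau(p)$ and $\tau\le4\sigma$. Also, $\sT$ is bounded, so $\Gamma_\xi(\nu)<\infty$.
\item $\frac{N+1}{2}\sm(N)\le\sT(N)\le\sum_{i=1}^N\sm(i)$. In particular, $\sm(\lceil1/p\rceil)\le2\tau(p)$.
\item $\tau(q)\le2\sr(\theta)+q\sigma/\theta$.
\item $\int_0^\infty\min\{p,s(r)\}\dif r\le4\tau(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Walking around a spanning tree and skipping vertices shows that $\MST(A)\le2\MST(A')$ for $A\subseteq A'$. This gives the first inequality and boundedness. Gluing $k$ trees at $W_0$ gives $\sT(kN)\le k\sT(N)$ for integers $k,N$. Since $\lceil t'\rceil\le\lceil t'/t\rceil\lceil t\rceil$, we get $\sT(t')\le2\lceil t'/t\rceil\sT(t)$.

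(ii) Each of the $N+1$ points meets a tree edge at least as long as the distance to its nearest neighbor, and each edge has two ends. For the upper bound, join each point to its nearest predecessor.

(iii) With $b:=\nu(B(W_0,r))$, we have
\begin{equation}\label{eq:m}
\sm(i)=\int_0^\infty\E\big[(1-b)^i\big]\dif r .
\end{equation}
Now use (ii) with $N=\lceil1/q\rceil\le2/q$, together with $\sum_{i=1}^N(1-b)^i\le N\one_{\{b\le\theta\}}+(1-b)/\theta$.

(iv) With $N=\lceil1/p\rceil$, we have $\min\{p,s\}\le2p(1-(1-s)^N)$. The integral of $1-(1-s(r))^N$ equals $\E[\max_{1\le i\le N}d(W_{2i-1},W_{2i})]$, which is at most $\sT(2N)\le2\sT(N)$.
\end{proof}

Let $r_k:=4^{-k}$ for $k\in\mathbb Z$. If $f\ge0$ is nonincreasing and $a>0$, then splitting the integral at the points $ar_k$ gives
\begin{equation}\label{eq:sumint}
\frac1{3a}\int_0^\infty f(r)\dif r\le\sum_{k\in\mathbb Z}r_kf(ar_k)\le\frac4{3a}\int_0^\infty f(r)\dif r .
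\end{equation}

We use the following published results.
\begin{enumerate}[(F1)]
\item \cite{KRY} Every finite connected graph with nonnegative edge lengths and a root has a spanning tree whose length is at most three times the minimum, and in which each distance to the root is at most twice the corresponding distance in the graph.
\item (Hoffmann-J{\o}rgensen; \cite[Proposition~6.7]{LT}) If $Y$ is a finite sum of independent symmetric variables $Y_i$, then
\[
\Pr[|Y|>3u]\le4\Pr[|Y|>u]^2+\Pr\big[\max_i|Y_i|>u\big].
\]
\item \cite{LE} If $S,W$ take values in Polish spaces and $I(W;S)<\infty$, then $(S,W)$ can be realized with $W=A(S,U)$, where $U$ is independent of $S$ and, in bits, $H(W|U)\le I(W;S)+\log_2(I(W;S)+1)+4$. In nats, this gives $H(W|U)\le6R$ whenever $I(W;S)\le R$ and $R\ge1$.
\item \cite{HMO} For independent symmetric $Y_i$ with log-convex tails and $r\ge2$,
\[
\Big\|\sum_iY_i\Big\|_r\asymp\Big(\sum_i\|Y_i\|_r^r\Big)^{1/r}+\Big(r\sum_i\|Y_i\|_2^2\Big)^{1/2}.
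\]
\end{enumerate}

\section{Omitted proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}

\paragraph{Proof of Proposition~\ref{prop:dom}.}
(i) Up to an additive constant, a nondecreasing convex function on $[0,\infty)$ is a positive mixture of the functions $(x-a)_+$ with $a\ge0$. So it suffices to test these functions. Note that
\[
h_\xi(m)=\inf_{a\ge0}\big\{am+\E(\xi-a)_+\big\}.
\]
If $Y\preceq\xi$, then $\E[|Y|\one_A]\le a\Pr[A]+\E(\xi-a)_+$ for all $a\ge0$, which proves one direction. Conversely, taking $A=\{|Y|>a\}$ gives $\E(|Y|-a)_+\le h_\xi(\Pr[A])-a\Pr[A]\le\E(\xi-a)_+$.

(ii) A normalized increment of $\gen(\cdot,S)$ is an average of independent centered variables $Y_i\preceq\xi$. By symmetrization,
\[
\E\varphi\Big(\Big|\frac1n\sum_iY_i\Big|\Big)\le\E\varphi\Big(\Big|\frac2n\sum_i\eps_iY_i\Big|\Big).
\]
For fixed $y$, the function $x\mapsto\E_\eps\varphi(|y+2\eps x/n|)$ is even and convex, so it is a nondecreasing convex function of $|x|$. We may therefore replace the $Y_i$ by the $\xi_i$ one at a time. \qed

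\subsection{Proofs for Section~\ref{sec:tree}}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Let $\nu\in\cP_0$. We may assume that $\sigma>0$.

\emph{Step 1: the scales.} Put $\Theta(t):=\sup_{t'\ge1}\min\{1,t/t'\}\sT(t')$. This function is bounded and nondecreasing, and $\Theta(t)/t$ is nonincreasing, so $\Theta$ is continuous. Lemma~\ref{lem:facts}(i) gives $\sT\le\Theta\le4\sT$. Let $t_0=1$, and let $t_{j+1}$ be the least $t$ such that
\[
\Theta(t)\ge6\,\Theta(t_j)\qquad\text{and}\qquad\frac{\Theta(t)}t\le\frac{\Theta(t_j)}{6t_j}.
\]
Since $\Theta$ is bounded, there is a first index $J$ for which no such $t$ exists. Set $t_{J+1}=\infty$. For every $j\le J$,
\begin{equation}\label{eq:alt}
\Theta(t_{j+1})\le6\,\Theta(t_j)\qquad\text{or}\qquad\frac{\Theta(t_j)}{t_j}\le6\,\frac{\Theta(t_{j+1})}{t_{j+1}} .
\end{equation}
For $j<J$, this follows from minimality and continuity. For $j=J$, the first alternative holds, because the second defining condition is met for all large $t$.

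\emph{Step 2: the chains.} Take $W_1,W_2,\dots$ i.i.d.\ with law $\nu$ and independent of $(X,W)$, with $W_1=\bar W$. Let $C_j:=\{W_1,\dots,W_{\lceil t_j\rceil}\}$ for $j\le J$, and let $C_{J+1}$ be the support of $\nu$. By the definition of $\Theta$ and Lemma~\ref{lem:facts}(ii),
\[
\E[\MST(C_{j+1})]\le\Theta(t_{j+1}),\qquad\E[d(W,C_j)]\le2\Theta(t_j)/t_j .
\]
Apply (F1) to the complete graph on $C_{j+1}$, with $C_j$ contracted to a root. This gives a forest $F_j$ of length at most $3\MST(C_{j+1})$ that joins each $x\in C_{j+1}$ to $C_j$ by a path of length at most $2d(x,C_j)$.

Starting from $w\in C_{J+1}$, follow $F_J$, then $F_{J-1}$, and so on, until $C_0=\{\bar W\}$ is reached. Let $D_j(w)$ be the total length traveled in $F_J,\dots,F_j$, with $D_{J+1}=0$. The leg in $F_j$ starts within distance $D_{j+1}(w)$ of $w$. Therefore $D_j(w)\le2d(w,C_j)+3D_{j+1}(w)$, and
\[
\E[D_j(W)]\le4\sum_{i=j}^J3^{i-j}\frac{\Theta(t_i)}{t_i}\le8\,\frac{\Theta(t_j)}{t_j}.
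\]

\emph{Step 3: the cost.} For $e\in F_j$, let $d(e)$ be its length, and let $m_e$ be the $\nu$-measure of the points whose leg in $F_j$ uses $e$. Telescope $X_W-X_{\bar W}$ along the route of $W$, and apply Proposition~\ref{prop:dom}(i) to each edge, conditionally on $W_1,W_2,\dots$. We obtain
\[
\E|X_W-X_{\bar W}|\le\int_0^\infty\sum_{j=0}^Jc_j(p_\xi(u))\dif u,\qquad
c_j(p):=\E\sum_{e\in F_j}d(e)\min\{m_e,p\}.
\]
By Step 2, $c_j(p)\le\min\{3p\,\Theta(t_{j+1}),\,8\Theta(t_j)/t_j\}$. Suppose that $t_k\le1/p<t_{k+1}$. The terms with $j<k$ are bounded by a geometric series with sum at most $3.6\,p\Theta(1/p)$. Likewise, the terms with $j>k$ sum to at most $9.6\,p\Theta(1/p)$. By \eqref{eq:alt}, the term $j=k$ is at most $48\,p\Theta(1/p)$. Hence $\sum_jc_j(p)\le250\,\tau(p)$, which proves the first claim.

\emph{Step 4: continuous paths.} Let $\nu$ be any Borel law. Take a sequence of finite measurable partitions of $\cW$ along which the diameter of the cell of each point tends to zero. For a given partition, draw an independent representative from $\nu(\cdot|A)$ in each cell $A$ of positive measure. Replace $W$ and $\bar W$ by the representatives of their cells.

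The set of representatives of $W_0,\dots,W_N$ has the same law as the subset of $\{W_0,\dots,W_N\}$ formed by the first visit to each cell. Its expected spanning tree length is therefore at most $2\sT_\nu(N)$. Apply the first claim conditionally on the representatives, average, and use Fatou's lemma. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Fix $N\ge1$ and points $x_0,\dots,x_N$. For $r>0$, link the labels $i$ and $j$ when $d(x_i,x_j)\le2r$, and let $K_r(i)$ be the component of $i$. The sets $U_r(K):=\bigcup_{j\in K}B(x_j,r)$ are disjoint for distinct components $K$. For $1\le i\le N$, define
\[
f_i(v):=\int_0^\infty\frac{\one\{0\notin K_r(i),\ v\in U_r(K_r(i))\}}{|K_r(i)|}\dif r .
\]
We claim that
\begin{equation}\label{eq:moat}
f_i(x_0)=0,\qquad\sum_if_i(x_i)=\tfrac12\MST(x_0,\dots,x_N),\qquad\sum_i|f_i(v)-f_i(w)|\le2d(v,w).
\end{equation}
The first property follows from disjointness. The sum in the second is the integral over $r$ of the number of components minus one, which equals $\MST/2$ by Kruskal's algorithm.

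For the third, the sum is at most the integral over $r$ of the number of components $K$ for which $U_r(K)$ contains exactly one of $v,w$. Let $x_j$ be a nearest point to $v$. If $v\in U_r(K)$ and $w\notin U_r(K)$, then $K=K_r(j)$ and $d(v,x_j)\le r<d(v,x_j)+d(v,w)$. These radii fill at most an interval of length $d(v,w)$. The same holds with $v$ and $w$ exchanged, which proves the claim.

Now let the $x_i$ be i.i.d.\ with law $\nu$. For $w$ in the support of $\nu$, put
\[
G_N(w,v):=\E[f_1(v)\mid x_1=w]-\tfrac2Nd(w,v).
\]
By \eqref{eq:moat} and exchangeability, $|G_N(W,v)-G_N(W,v')|$ is at most $4d(v,v')$, and its mean is at most $4d(v,v')/N$. Also, $\E[G_N(W,W)]=\sT(N)/2N$. If $\bar W\sim\nu$ is independent of everything else, then
\[
\E[G_N(W,\bar W)]=\frac1N\E\sum_i\big(f_i(\bar W)-f_i(x_0)\big)-\frac{2\sigma}N\le0 .
\]
Let $Y^N_v$ be $\frac18\big(G_N(W,v)-G_N(W,o)\big)$ minus its mean. Then, for every event $A$,
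\[
\E\big[|Y^N_v-Y^N_{v'}|\one_A\big]\le d(v,v')\min\{\Pr[A],1/N\},\qquad\E[Y^N_W]\ge\frac{\sT(N)}{16N}.
\]
Set $N(u):=\lceil1/p_\xi(u)\rceil$, so that $p_\xi(u)/2\le1/N(u)\le p_\xi(u)$, and define
\[
X_v:=\int_{\{p_\xi>0\}}Y_v^{N(u)}\dif u .
\]
Since $\E[\xi]<\infty$, the integral converges absolutely on each atom of $W$ and is Lipschitz in $v$ there. The process is centered. It is $\xi$-dominated by Proposition~\ref{prop:dom}(i), and $\E[X_W]\ge\Gamma_\xi(\nu)/32$. \qed

\subsection{Proofs for Section~\ref{sec:gen}}

We first write an arbitrary measure as an average of measures with separated supports. The construction is a size-biased form of Mat\'ern's thinning \cite{Mat}.

\begin{lemma}\label{lem:pack}
Let $\mu\in\cP_0$ and $\rho>0$. There is a random probability measure $\hat\mu$, taking finitely many values, such that $\E[\hat\mu]=\mu$ and distinct atoms of $\hat\mu$ are more than $\rho$ apart. Moreover, for all $0<p\le1/2$,
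\[
\Pr\big[\hat\mu(x)>\mu(B(x,\rho))/p\ \text{ for some }x\big]\le2p\,(\mu\otimes\mu)\{d>\rho\}.
\]
\end{lemma}

\begin{proof}
Order the atoms of $\mu$ by their first appearance in an i.i.d.\ sequence $x_1,x_2,\dots$ with law $\mu$. Let $K$ be the set of atoms $x$ that come first among the atoms in $B(x,\rho)$. Then $K$ is separated, and $\Pr[x\in K]=\mu(x)/\mu(B(x,\rho))$. Hence $V:=\sum_{x\in K}\mu(B(x,\rho))$ has mean one.

Define $\hat\mu(x):=\one_{\{x\in K\}}\mu(B(x,\rho))/V$, and consider it under the law $\mathrm{d}\Pr^*=V\mathrm{d}\Pr$. Its mean is $\mu$. The event in the statement is $\{V<p\}$. Since $x_1\in K$, this event forces $1-\mu(B(x_1,\rho))>1/2$. Therefore
\[
\Pr^*[V<p]\le p\,\Pr[V<p]\le2p\,\E[1-\mu(B(x_1,\rho))].\qedhere
\]
\end{proof}

A \emph{separated tree} is a finite rooted tree with the following structure. Each node is a nonempty finite subset of $\cW$ with an integer level. The children of a node are subsets of it and share a level $k$, which is larger than that of the parent. Distinct children are at distance more than $5r_k$ from one another. Leaves are singletons. Each child $A$ has a branch probability $\pi_A>0$, and these sum to one over the children of a node. The branch probabilities define a random path from the root to a leaf. Put
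\[
\Lambda(p):=\E\sum_Ar_{k(A)}\one_{\{\pi_A\le p\}},
\]
where the sum is over the nonroot nodes of the path and $k(A)$ is the level of $A$. If the tree is random, the expectation includes the tree.

\begin{lemma}\label{lem:tree}
Let $\nu\in\cP_0$ with $\sigma>0$, and let $\kappa\ge1$ be an integer. There is a random separated tree, taking finitely many values, whose random leaf has unconditional law $\nu$, such that for all $0<p\le1/2$
\begin{equation}\label{eq:treelem}
\kappa\,\Lambda(p)\ge\tfrac1{66}\tau(p^5)-48\cdot4^{-\kappa}\tau(p)-2p\sigma .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: nested partitions.} Define maps $\phi_k$ on the support of $\nu$, from fine scales to coarse ones. If $r_k$ is smaller than all distances between distinct atoms, let $\phi_k$ be the identity. Otherwise, let $\phi_k(w)$ be the first term of $W_1,W_2,\dots$ within distance $r_k$ of $\phi_{k+1}(w)$. Then $d(w,\phi_k(w))\le4r_k/3$. The fibers $A_k(w)$ of $\phi_k$ form nested partitions into cells of diameter less than $3r_k$. There is only one cell when $r_k\ge\Delta$. Since $d(w,\phi_{k+1}(w))\le r_k/3$,
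\begin{equation}\label{eq:first}
d(w,W_i)\le r_k/2\quad\Longrightarrow\quad\phi_k(w)\in\{W_1,\dots,W_i\}.
\end{equation}

Let $N=\lceil1/p\rceil$, and let $E_k$ be the event $\{\nu(A_k(W_0))\le p^2\}$. The probability that $E_k$ occurs with $\phi_k(W_0)\in\{W_1,\dots,W_N\}$ is at most $Np^2\le2p$. On $E_k$, an independent copy of $W_0$ falls in a different cell with probability at least $1/2$. By \eqref{eq:first} with $i=1$, two independent points fall in different cells with probability at most $2s(r_k/2)$. So $\Pr[E_k]\le4s(r_k/2)$. Combining these facts with \eqref{eq:first} gives
\[
\Pr[E_k]\le\Pr\big[d(W_0,\{W_1,\dots,W_N\})>r_k/2\big]+4\min\{p,s(r_k/2)\}.
\]
By \eqref{eq:sumint} and parts (ii) and (iv) of Lemma~\ref{lem:facts},
\begin{equation}\label{eq:cells}
\sum_{k\in\mathbb Z}r_k\Pr[E_k]\le\tfrac83\big(2\tau(p)+16\tau(p)\big)=48\,\tau(p).
\end{equation}

\emph{Step 2: the tree.} Independently of the partitions, choose a uniformly random residue class modulo $\kappa$. Only levels in this class are used. The root is the support of $\nu$, placed at a level $k_0$ with $r_{k_0}\ge\Delta$.

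Given a node $A$ at level $k-\kappa$, apply Lemma~\ref{lem:pack} with fresh randomness to $\mu=\nu(\cdot|A)$ and $\rho=11r_k$. The children of $A$ are the cells $A_k(x)$ of the atoms $x$ of $\hat\mu$, with branch probabilities $\hat\mu(x)$. They are subsets of $A$ and are more than $11r_k-6r_k=5r_k$ apart. Stop at a level $k_1$ for which $r_{k_1}$ is smaller than all distances between distinct atoms of $\nu$. The construction does not depend on $p$.

Condition on the partitions and on the residue class. Since $\E[\hat\mu]=\mu$, induction on the level shows that the atom $x$ chosen by the path at each level has law $\nu$. In particular, the leaf has law $\nu$.

\emph{Step 3: the branch probabilities.} Suppose that at level $k$ the exceptional event of Lemma~\ref{lem:pack} does not occur, that $\nu(B(x,11r_k))\le p^4$, and that $\nu(A_{k-\kappa}(x))>p^2$. Then
\[
\hat\mu(x)\le\frac{\nu(B(x,11r_k))}{p\,\nu(A_{k-\kappa}(x))}\le p .
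\]
Any two random points with marginal laws $\nu$ are more than $\rho$ apart with probability at most $2s(\rho/2)$, as one sees by comparing each with an independent third point. So the exceptional event has probability at most $4p\,s(11r_k/2)$. Given the residue class, the probability that the path has a node at level $k$ with branch probability at most $p$ is therefore at least
\[
\Pr\big[\nu(B(W_0,11r_k))\le p^4\big]-\Pr[E_{k-\kappa}]-4p\,s(11r_k/2).
\]
This lower bound also holds for the other $k$ in the class, because it is then nonpositive. Indeed, for $k\le k_0$ the ball has full measure. For $k>k_1$ the cell $A_{k-\kappa}(W_0)$ is $\{W_0\}$, so the first event implies $E_{k-\kappa}$.

Multiply by $r_k$, sum over $k$, and average over the residue class. By \eqref{eq:sumint} and \eqref{eq:cells},
\[
\kappa\,\Lambda(p)\ge\tfrac1{33}\sr(p^4)-48\cdot4^{-\kappa}\tau(p)-p\sigma .
\]
Finally, Lemma~\ref{lem:facts}(iii) gives $2\sr(p^4)\ge\tau(p^5)-p\sigma$.
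\end{proof}

\paragraph{Proof of Theorem~\ref{thm:iid}.}
Draw a member of a $\nu$-ensemble according to its weights. The resulting process $\gen(\cdot,S)$ is centered and $2\zeta$-dominated, and the output has law $\nu$. Theorem~\ref{thm:upper} gives $\sV_n(\nu)\le500\,\Gamma_\zeta(\nu)$.

For the lower bound, assume $\sigma>0$, and write $\sV:=\sV_n(\nu)$ and $p(u):=p_\zeta(u)$. We give three constructions with centered real-valued losses. In each, $\sup_v|\ell(v,Z)|$ is integrable. Adding this quantity makes the loss nonnegative and changes neither its increments nor the expected generalization error.

\emph{Construction 1: two hypotheses.} Index the ensemble by $(x,y)\sim\nu\otimes\nu$. Let $Z=\eps\xi$ and $\ell(v,z)=-z\,d(v,y)$. Output $x$ if the sample mean is positive and $y$ if it is negative, and break ties with a fair coin. The average output law is $\nu$, so
\begin{equation}\label{eq:c1}
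\sV\ge\tfrac12\sigma\,\E[\zeta].
\end{equation}

\emph{Construction 2: one large observation.} Let $\xi^*$ have tail $p^*(u):=\min\{1,n\,p_\xi(nu)\}$. Let $g$ be given by Theorem~\ref{thm:lower} for $\xi^*$ and $\nu$. Take $Z=(\chi,V)$, where $\chi\sim\mathrm{Bernoulli}(1/n)$ and $V\sim\nu$ are independent, and put $\ell(v,Z)=-n\chi\,g(V,v)$. If $Y$ is a normalized increment of $g(V,\cdot)$, then for $a\ge0$
\[
\E(n\chi|Y|-a)_+=\E(|Y|-a/n)_+\le\int_{a/n}^\infty n\,p_\xi(nu)\dif u=\E(\xi-a)_+ .
\]
So the problem is $\xi$-dominated.

Output $W=V_I$, where $I$ is the first index with $\chi_I=1$, and $I=1$ if there is none. Then $W\sim\nu$ and $\gen(W,S)=\sum_i\chi_ig(V_i,W)$. The terms with $i\ne I$ have mean zero, and $\Pr[\chi_I=1]\ge1/2$. Hence
\begin{equation}\label{eq:c2}
\sV\ge\tfrac1{64}\Gamma_{\xi^*}(\nu).
\end{equation}

\emph{Construction 3: many observations.} Index the ensemble by the random tree of Lemma~\ref{lem:tree}. For a nonroot node $A$ at level $k$, let
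\[
f_A(v):=\min\big\{r_k,\,(2r_k-d(v,A))_+\big\}.
\]
At a leaf, $f_A$ equals $r_k$ if $A$ lies on the path to that leaf, and it equals zero otherwise. We claim that
\begin{equation}\label{eq:shell}
\sum_A|f_A(v)-f_A(w)|\le d(v,w).
\end{equation}
Embed $\cW$ isometrically in a normed space, and extend each $f_A$ by the same formula. It is $1$-Lipschitz, and it is locally constant outside the shell $\{r_k\le d(\cdot,A)\le2r_k\}$. These shells are pairwise disjoint. Indeed, the shells of the proper descendants of $A$ lie within distance $r_k/2$ of $A$, and the closed $2r_k$-neighborhoods of siblings do not meet. Integrating the derivatives along the segment from $v$ to $w$ proves \eqref{eq:shell}.

Let $Z=(Z_A)_A$ have independent coordinates distributed as $\eps\xi$, and put $\ell(v,Z)=-\sum_Af_A(v)Z_A$. By \eqref{eq:shell} and convexity, this problem is $\xi$-dominated. We have $\gen(v,S)=\sum_Af_A(v)Y_A$, where the coordinatewise sample means $Y_A$ are i.i.d.\ and symmetric, and $|Y_A|$ has the law of $\zeta$. Let $F$ be their distribution function. Using private randomness, the algorithm can write $Y_A=F^{-1}(U_A)$ with i.i.d.\ uniform variables $U_A$.

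The algorithm starts at the root, always moves to the child that maximizes $U_A^{1/\pi_A}$, and outputs the leaf it reaches. The variables $-\log U_A^{1/\pi_A}$ are independent exponentials with rates $\pi_A$. Hence the child $A$ wins with probability $\pi_A$, and the winning value of $U_A^{1/\pi_A}$ is uniform and independent of the winner. It follows that the algorithm traces the random path of the tree, so we have a $\nu$-ensemble.

It also follows that, given that $A$ lies on the path, $Y_A$ has distribution function $F^t$ with $t=1/\pi_A\ge1$. Its conditional mean is
\[
\int_0^\infty\Big[1-\big(1-\tfrac12p(u)\big)^t-\big(\tfrac12p(u)\big)^t\Big]\dif u .
\]
The integrand is nonnegative. When $\pi_A\le p(u)\le1/2$, it is at least $1-e^{-1/2}-1/16\ge1/4$. Therefore
\[
\sV\ge\frac14\int_{\{0<p(u)\le1/2\}}\Lambda(p(u))\dif u .
\]
The right-hand side of \eqref{eq:treelem} is negative for $p>1/2$, because $\tau\le4\sigma$. We may thus integrate it over all $u$, which gives
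\begin{equation}\label{eq:c3}
\frac1{66}\int_0^\infty\tau\big(p(u)^5\big)\dif u\le4\kappa\sV+48\cdot4^{-\kappa}\,\Gamma_\zeta(\nu)+2\sigma\E[\zeta].
\end{equation}

\emph{Combining the constructions.} By (F2) and the union bound, $p(3u)\le4p(u)^2+p^*(u)$. Apply this three times. Since $p^*\le1$ is nonincreasing,
\[
p(27u)\lesssim p(u)^8+p^*(u)\le p(u)^5+p^*(u).
\]
Lemma~\ref{lem:facts}(i), applied with the larger of the last two terms, gives $\tau(p(27u))\lesssim\tau(p(u)^5)+\tau(p^*(u))$. Integrate over $u$, and use \eqref{eq:c1}, \eqref{eq:c2}, and \eqref{eq:c3}. With an absolute constant $C$ that does not depend on $\kappa$, we obtain
\[
\Gamma_\zeta(\nu)\le C\kappa\,\sV+C\,4^{-\kappa}\,\Gamma_\zeta(\nu).
\]
Choose $\kappa$ so that $C4^{-\kappa}\le1/2$. Since $\Gamma_\zeta(\nu)$ is finite, $\Gamma_\zeta(\nu)\le2C\kappa\sV$. \qed

\paragraph{Proof of Proposition~\ref{prop:expander}.}
We may assume that $M$ is large. For a small absolute constant $c$, balls of radius $c\log M$ contain at most $M^{1/4}$ vertices. By Lemma~\ref{lem:facts}(ii), $\tau(p)\gtrsim\log M$ for $p\ge M^{-1/2}$. The standard lower bound on binomial tails gives $p_\zeta(c\sqrt{\log M/n})\ge M^{-1/2}$. Hence $\Gamma_\zeta(\nu)\gtrsim\log M\sqrt{\log M/n}$.

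In a single problem, the centered loss is almost surely $1$-Lipschitz in $w$. Let $f(w,z)$ be the centered loss minus its $\nu$-average over $w$. Replacing the loss by $f$ does not change the expected generalization error. We have $|f|\le\Delta\lesssim\log M$. With $\sigma_w^2:=\E[f(w,Z)^2]$, the Poincar\'e inequality gives $\sum_w\nu(w)\sigma_w^2\lesssim1$. Since $\Pr[W=w]=1/M$, H\"older's inequality with exponent $\log M$ and Bernstein's inequality give
\[
\E\Big[\Big|\frac1n\sum_if(w,Z_i)\Big|\;\Big|\;W=w\Big]\lesssim\sigma_w\sqrt{\frac{\log M}n}+\frac{\log^2M}n .
\]
For $n\ge\log^3M$, the $\nu$-average of the right-hand side is $\lesssim\sqrt{\log M/n}$. \qed

\subsection{Proofs for Section~\ref{sec:MI}}

We begin with two observations, valid for every integrable $\xi\ge0$. First, the uniform law on $\{v,w\}$ has $\sT\ge d(v,w)/2$. Hence
\begin{equation}\label{eq:two}
d(v,w)\,\E[\xi]\le2\,\Gamma_\xi\big(\mathrm{Unif}\{v,w\}\big).
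\end{equation}
Second, let $\nu^{(\theta)}$ be the mixture of $\nu\in\cP_0$, with weight $\theta\in(0,1]$, and the point mass at $o$. Then
\begin{equation}\label{eq:dilute}
\theta\,\Gamma_\xi(\nu)\le4\theta\,\Gamma_{\xi^{[\theta]}}(\nu)\lesssim\Gamma_\xi(\nu^{(\theta)}).
\end{equation}
The first inequality follows from Lemma~\ref{lem:facts}(i). For the second, take $(X,W)$ from Theorem~\ref{thm:lower} for $\xi^{[\theta]}$ and $\nu$. Independently, with probability $1-\theta$, replace this pair by $(0,o)$. The new process is centered, and it is $\xi$-dominated because $\theta\,\E(\xi^{[\theta]}-a)_+\le\E(\xi-a)_+$. The new index has law $\nu^{(\theta)}$, and Theorem~\ref{thm:upper} gives the claim.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $\Gamma^*$ denote the right-hand side.

\emph{Lower bound.} Let $H(\nu)\le R$, and take any $\nu$-ensemble. Its $j$th algorithm has mutual information at most $H(\nu_j)$. Run this algorithm with probability $\min\{1,R/H(\nu_j)\}$, and otherwise output $o$. The expected generalization error is multiplied by this probability. By convexity of mutual information in the channel, the new algorithm meets the budget $R$.

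The $j$th member of the ensemble therefore has expected generalization error at most $(1+H(\nu_j)/R)\sG_n(R)$. By concavity of entropy, $\sum_j\alpha_jH(\nu_j)\le R$. Hence $\sV_n(\nu)\le2\sG_n(R)$, and Theorem~\ref{thm:iid} gives $\Gamma^*\lesssim\sG_n(R)$.

\emph{Upper bound.} Assume $\Gamma^*<\infty$. For any $\nu\in\cP_0$, we have $H(\nu^{(\theta)})\le\theta H(\nu)+\log2$. Taking $\theta=\min\{1,(R-\log2)/H(\nu)\}$ in \eqref{eq:dilute} and using $R\ge1$ gives
\begin{equation}\label{eq:linear}
\Gamma_\zeta(\nu)\lesssim\big(1+H(\nu)/R\big)\Gamma^* .
\end{equation}
Also, \eqref{eq:two} gives $\Delta\E[\zeta]\le2\Gamma^*$.

Let $X=\gen(\cdot,S)$ in a $\xi$-dominated problem. For any index $W'$ with law $\nu'\in\cP_0$, Theorem~\ref{thm:upper} and Proposition~\ref{prop:dom}(ii) give
\[
\E|X_{W'}-X_o|\le500\,\Gamma_\zeta(\nu')+2\Delta\E[\zeta]\lesssim\big(1+H(W')/R\big)\Gamma^* .
\]
The inequality between the outer terms extends to countably valued $W'$. Indeed, replacing $W'$ by $o$ outside a finite set does not increase its entropy, and monotone convergence applies as the set grows.

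Now let $I(W;S)\le R$, and write $W=A(S,U)$ as in (F3). Apply the last inequality conditionally on $U$, which is independent of $X$, and average. Since $H(W|U)\le6R$, we get $\E|X_W-X_o|\lesssim\Gamma^*$. As $\E[X_o]=0$, this finishes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:weibull}.}
In the first part of the proof, constants may depend on $\beta$. By (F4), $\|\zeta\|_r\asymp\sqrt{r/n}+n^{1/r-1}r^{1/\beta}$ for $r\ge2$. We have $n^{1/r}\le e$ for $r\ge\log n$, and $n^{1/r}r^{1/\beta}\lesssim\sqrt n$ for $2\le r\le\log n$. Hence
\[
\|\zeta\|_r\asymp q(r):=\sqrt{r/n}+r^{1/\beta}/n,\qquad r\ge2.
\]
Note that $q(2r)\lesssim q(r)$. The Markov and Paley--Zygmund inequalities for powers of $\zeta$ therefore give $p_\zeta(Cq(r))\le Ce^{-r}$ and $p_\zeta(cq(r))\ge ce^{-r}$ for all $r>0$. By Lemma~\ref{lem:facts}(i), $\Gamma_\zeta(\nu)\asymp\int_0^\infty\tau(e^{-r})\dif q(r)$, which is \eqref{eq:bernstein}.

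From now on, constants may also depend on $\cW$. Let $b\in\{2,\beta\}$ and $\gamma:=1/b-1/\alpha\ne0$. Put $\imath:=\log(1/\nu(W_0))$, so that $\E[\imath]=H(\nu)$. For $r\ge1$, there is a net of radius $\lesssim r^{-1/\alpha}$ with at most $e^{r/2}$ points. There are also at most $e^{r/2}$ atoms of mass at least $e^{-r/2}$. Span these two sets by any tree, and attach each remaining sample point to the net. This gives
\[
\tau(e^{-r})\lesssim e^{-r/2}+r^{-1/\alpha}\Pr[\imath>r/2],\qquad
\Gamma^{(b)}(\nu)\lesssim1+\int_1^\infty r^{\gamma-1}\Pr[\imath>r/2]\dif r .
\]
The last expression is bounded if $\gamma<0$. If $0<\gamma\le1$, it is $\lesssim1+H(\nu)^\gamma$ by Jensen's inequality.

Conversely, for $h\ge1$, let $\nu$ be uniform on $M=\lfloor e^h\rfloor$ points at mutual distances $\gtrsim h^{-1/\alpha}$. By Lemma~\ref{lem:facts}(ii), $\tau(p)\gtrsim h^{-1/\alpha}$ for $p\ge1/M$. So $\Gamma^{(b)}(\nu)\gtrsim h^\gamma$ and $H(\nu)\le h$. Taking $h=1$ or $h=R$, we conclude that
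\[
\sup_{H(\nu)\le R}\Gamma^{(b)}(\nu)\asymp R^{\gamma_+}\qquad\text{when }\gamma\le1.
\]
If $\gamma>1$, letting $h\to\infty$ in \eqref{eq:linear} shows that $\Gamma^*=\infty$. Both claims now follow from \eqref{eq:bernstein} and Theorem~\ref{thm:main}. \qed

\subsection{Proofs for Section~\ref{sec:tails}}

Take $o\in T$, and let $X$ be $\xi$-dominated. Apply Theorem~\ref{thm:upper} to a maximizer of $|X_v-X_o|$ over a finite subset of $T$. Bound $\E|X_{\bar W}-X_o|$ by \eqref{eq:two}, and let the subset increase to $T$. This gives
\begin{equation}\label{eq:sup}
\E\Big[\sup_{v\in T}|X_v-X_o|\Big]\le252\sup_{\nu\in\cP_0(T)}\Gamma_\xi(\nu).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:tail}.}
Let $X=\gen(\cdot,S)$ and $D=\sup_{v,w\in T}(X_v-X_w)$. After enlarging the probability space, there is an event $A$ of probability $\delta$ with $\E[D|A]=\mathrm{ES}_\delta(D)$. By Proposition~\ref{prop:dom}, $X$ is $2\zeta^{[\delta]}$-dominated under $\Pr[\cdot|A]$, since $h_\zeta(\delta m)/\delta=h_{\zeta^{[\delta]}}(m)$ for $m\le1$. The upper bound follows from \eqref{eq:sup}.

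For the lower bound, let $E^*$ denote the left-hand side of the theorem. Let $\nu\in\cP_0(T)$, and take any $\nu^{(\delta)}$-ensemble. For each of its members,
\[
\E[\gen(W,S)]=\E[X_W-X_o]\le\E[D\one_{\{W\ne o\}}]\le\big(\delta+\Pr[W\ne o]\big)E^* .
\]
The ensemble average of $\Pr[W\ne o]$ is at most $\delta$, so $\sV_n(\nu^{(\delta)})\le2\delta E^*$. Theorem~\ref{thm:iid} and \eqref{eq:dilute} now give $\Gamma_{\zeta^{[\delta]}}(\nu)\lesssim E^*$. \qed

\subsection{Proofs for Section~\ref{sec:FT}}

\paragraph{Proof of Theorem~\ref{thm:bounded}.}
Sufficiency follows from \eqref{eq:sup}. For necessity, we first turn a large expected maximum into a large sure maximum. Let $\Gamma_\xi(\nu)>0$, take $X$ from Theorem~\ref{thm:lower}, and let $M$ be the maximum of $|X_v|$ over the support of $\nu$. Put
\[
A_0:=\{M\ge\E[M]/2\},\qquad z:=\E[M\one_{A_0}]\in\big[\E[M]/2,\ \E[M]\big].
\]
Consider $X':=zX/(2M)$ under the law $\mathrm{d}\Pr'=z^{-1}M\one_{A_0}\mathrm{d}\Pr$. For $A\subseteq A_0$, we have $\Pr[A]\le2\Pr'[A]$, and hence
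\[
\E'\big[|X'_v-X'_w|\one_A\big]=\tfrac12\E\big[|X_v-X_w|\one_A\big]\le d(v,w)\,h_\xi(\Pr'[A]).
\]
So $X'$ is $\xi$-dominated, $X'_o=0$, and $\sup_T|X'|\ge z/2\ge\Gamma_\xi(\nu)/128$ almost surely.

If $\sup_\nu\Gamma_\xi(\nu)=\infty$, choose independent processes $X^{(k)}$ of this kind with $\sup_T|X^{(k)}|\ge4^k$. Let $Y:=\sum_{k\ge1}2^{-k}\eps_kX^{(k)}$, with independent signs $\eps_k$. At each point, the series converges absolutely in $L^1$. The process $Y$ is centered and $\xi$-dominated. Flipping $\eps_k$ shows that $\Pr[\sup_T|Y|\ge2^k]\ge1/2$ for every $k$. Thus $Y$ is unbounded with probability at least $1/2$. \qed

\paragraph{Proof of Proposition~\ref{prop:FT}.}
Let $N=\lceil1/p\rceil$ and $b=\nu(B(W_0,r))$. If $b\le p\le1/2$, then $(1-b)^N\ge1/8$. By \eqref{eq:m} and Lemma~\ref{lem:facts}(ii), $\sr(p)\le8\sm(N)\le16\tau(p)$ for $p\le1/2$. The set $\{u\ge0:p_\xi(u)>1/2\}$ has length at most $2\E[\xi]$. Therefore
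\[
\mathrm{FT}(\nu,Q_\xi)=\int_0^\infty\int_0^\Delta\Pr[b\le p_\xi(u)]\dif r\dif u\le16\,\Gamma_\xi(\nu)+2\Delta\E[\xi].
\]
In the other direction, $\sum_{i=1}^N(1-b)^i\le\min\{N,1/b\}$, and this sum vanishes for $r\ge\Delta$. So \eqref{eq:m} and Lemma~\ref{lem:facts}(ii) give
\[
\tau(p)\le2\int_0^\Delta\E\big[\min\{1,p/b\}\big]\dif r .
\]
Put $p=p_\xi(u)$ and integrate over $u$. \qed

\end{document}
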